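# Tight Approximation Bounds for MapReduce k-means++ on Randomly Split Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—MapReduce k-means++ chooses $k$ centers in one job. Each mapper runs k-means++ with exactly $k$ centers, and the reducer runs weighted k-means++ on their outputs. Its known expected approximation ratio is $O(\log^2 k)$, compared with $\Theta(\log k)$ on a single machine. This paper determines the worst-case ratio of this initialization, up to an absolute constant, when the records are sent independently and uniformly to $m\ge2$ mappers and the dimension is unrestricted. With $L=1+\ln k$ and $\mu=\min\{m,L\}$, the ratio is
$$\Theta\left(L^{3/2}\sqrt{\frac{\mu}{1+\ln(L/\mu)}}\right).$$
For two mappers and large $k$, this is $\Theta(\log^{3/2}k/\sqrt{\log\log k})$. Thus, on random splits, the squared logarithm can be improved exactly when $m=o(\log k)$, and the sequential guarantee is already lost with a second mapper.

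**Index Terms**—k-means; k-means++; MapReduce; Approximation; Lower bounds

## 1 Introduction

The quality of a k-means clustering depends heavily on its initial centers. The k-means++ initialization [2] has expected cost at most $\alpha=O(\log k)$ times the optimum. However, it selects its centers one after another, which is costly when the data occupy several machines.

Xu, Qu, Li, Min, Li and Liu [1] reduce the initialization to one MapReduce job. Every mapper summarizes its records by $k$ centers with counts, and the reducer selects $k$ of these centers. Both phases use k-means++, and the stated guarantee is $O(\alpha^2)$.

This paper asks how far that guarantee can be improved when the records are split at random. This is a favorable setting, because all mappers see samples of the same data. With one mapper, the reducer keeps every center and the ratio is $\Theta(\log k)$. With two, one might expect each mapper to repair the omissions of the other.

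We show that this repair is incomplete. A mapper that omits a cluster adds its records to the counts of other centers. Those centers may be nearly optimal, but different mappers place them slightly differently. The inflated counts then lead the reducer to spend several centers on one cluster.

The contributions are as follows. All concern random splits.

- We prove an upper bound for every Euclidean data set and every $m\ge2$. It is $o(\log^2k)$ whenever $m=o(\log k)$.
- We construct high-dimensional data sets that match this bound for every $m\ge2$.
- For any fixed $m\ge2$, the worst-case ratio is therefore $\Theta(\log^{3/2}k/\sqrt{\log\log k})$.

Section 2 discusses related work, and Section 3 gives the preliminaries. Section 4 proves the upper bound, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Related Work

Arthur and Vassilvitskii [2] proved that sequential k-means++ has ratio $\Theta(\log k)$. Makarychev et al. [3] and Kaplan and Naori [4] improved the constant, and Reddy [5] determined the exact ratio. Brunsch and Röglin [6] showed that a logarithmic loss can occur with high probability.

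Clustering weighted local centers goes back at least to Guha et al. [7], whose analysis multiplies the ratios of the two levels. Ailon et al. [8] used this scheme with adaptive sampling, and Bahmani et al. [9] gave a parallel initialization with several rounds. For k-means++ at both levels, $O(\log^2k)$ bounds appear in [1] and in the federated clustering work of Pan et al. [10]. Substituting the sharper sequential bounds changes only the constant.

Sampling $2k$ centers per mapper removes one logarithm [11], [12], but changes the algorithm. Random splitting is known to help in distributed submodular maximization [13]. We know of no published analysis that determines how the ratio of the algorithm in [1] depends on $m$.

Several of our tools come from earlier work. Lemma 1 adapts Dasgupta's potential argument [14]. The continuous-time view of k-means++ appears in [3]. Treating a cluster as finished once its cost is small follows [11], and measuring the cost of merging neighboring clusters follows Ostrovsky et al. [15]. Our example builds on the simplex instances of [2], [6].

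## 3 Preliminaries

### 3.1 Problem and Notation

The data set $X$ is a finite multiset of records in a Euclidean space, and $k\ge2$. Put $SSE(Z,C)=\sum_{x\in Z}d(x,C)^2$ and $L=1+\ln k$. Let $h>0$ be the optimal cost of $X$ with $k$ centers. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $\mathbb E[a;\mathcal E]$ for $\mathbb E[a\mathbf 1_{\mathcal E}]$.

Fix optimal centers $\hat C=\{c_1,\dots,c_k\}$. *Cell* $j$ consists of the points whose nearest optimal center is $c_j$, with ties resolved by index. Let $c(x)$ be the center of the cell of $x$, and let $r_j=\min_{j'\ne j}\|c_j-c_{j'}\|$. If $y$ lies in cell $j$ and $j'\ne j$, then
$$\max\{r_j,r_{j'}\}\le\|c_j-c_{j'}\|\le2\|y-c_{j'}\|.\tag{1}$$

### 3.2 k-means++

The algorithm picks its first record uniformly. It then picks records with probability proportional to $D(x)^2$, where $D(x)$ is the distance to the earlier picks. It stops after $k$ picks, or earlier if the cost vanishes. Let $\mathrm{OPT}_1(P)$ be the optimal cost of $P$ with one center.

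**Fact 1** ([2], [3]):

(a) Suppose a record of a multiset $P$ is added to the centers, chosen uniformly or in proportion to $D^2$. The expected cost of $P$ afterwards is at most $5\,\mathrm{OPT}_1(P)$.

(b) The expected cost of k-means++ is at most $5(\ln k+2)$ times the optimum.

### 3.3 MapReduce k-means++ on a Random Split

1. Each record goes independently to one of $m$ mappers, chosen uniformly. Mapper $i$ receives $X_i$.
2. Mapper $i$ runs k-means++ on $X_i$ with its own randomness. It assigns each $x\in X_i$ to a nearest of its centers, $\varphi(x)$, and outputs the centers with their counts.
3. The reducer runs k-means++ on the multiset $Y'=\{\varphi(x):x\in X\}$ and outputs $C$.

The pseudocode in [1] prints $D$ instead of $D^2$ in its numerators and does not weight the reducer's first pick. We follow the text and Lemma 2 of [1], which use standard k-means++ on $X_i$ and on $Y'$.

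Let $R(k,m)$ be the supremum of $\mathbb E\,SSE(X,C)/h$ over all data sets. The expectation covers the split and both phases. Our bounds hold for every rule for breaking ties in $\varphi$.

Put $V=\sum_x\|\varphi(x)-c(x)\|^2$. Fact 1(b) gives $\mathbb E\sum_x\|x-\varphi(x)\|^2\lesssim Lh$. Since $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,
$$\mathbb EV\lesssim Lh,\qquad \mathbb E\,SSE(X,C)\lesssim Lh+\mathbb E\,SSE(Y',C).\tag{2}$$
Given the mappers' outputs, the reducer's expected cost is $O(LV)$. This recovers the known bound $R(k,m)\lesssim L^2$.

## 4 Theoretical Analysis

We first show that most of $V$ can be removed by setting aside a few mapper centers. We then bound the effect of those centers on the reducer. Table 1 lists the symbols used for a single run.

**TABLE 1: Symbols and Definitions**

| Symbol | Definition |
|---|---|
| $v$ | cost of the reference clustering |
| $T$ | time of the $k$th pick |
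| $U$ | cost of the active classes |
| $A$ | upper bound on the cost of the other classes |
| $K$ | number of classes not yet hit |
| $M$, $N$ | numbers of misses and of bad picks |

### 4.1 One Run in Continuous Time

Consider k-means++ on a multiset $Z$ divided into $q\ge k$ classes $Z_j$, possibly empty. Class $j$ has a reference point $c_j$. Put $v_j=SSE(Z_j,\{c_j\})$ and $v=\sum_jv_j$.

The first pick occurs at time $0$. Afterwards each record $x$ is picked at rate $D(x)^2$. The process is frozen at the time $T$ of the $k$th pick. If the cost vanishes earlier, then $T=\infty$.

**Definition 1:** Class $j$ is *active* if it contains no pick and its current cost exceeds $v_j$. The first pick and all picks in active classes are *hits*. The other picks are *misses*.

Let $U_j$ be the cost of class $j$ if it is active, and $0$ otherwise. It never increases. Put $U=\sum_jU_j$. Let $M$ count the misses, and let $K$ be $q$ minus the number of hits. A time subscript denotes the value at that time. If $T<\infty$, then
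$$K_T=M_T+q-k.\tag{3}$$

Let $A_j$ be the cost of class $j$ just after its hit, or $0$ if it is never hit. Put $A=v+\sum_jA_j$. The inactive classes always cost at most $A$. Hence the miss rate is at most $A$, and the final cost is at most $A+U_T$.

The run can also be generated from *thresholds*. Lists of independent exponential variables of mean one are drawn in advance, and each class receives an entry. An active class is hit when the integral of $U_j$, since it received its threshold, reaches that threshold. The first pick, the locations of hits, and the misses use fresh randomness.

By memorylessness, this gives the same process. That remains true if a class exchanges its threshold for an unused one at a moment determined by the picks so far. Given the lists, each hit is still distributed within its class as in Fact 1(a). Therefore
$$\mathbb E[A\mid\text{lists}]\le6v,\qquad \mathbb E[M_s\mid\text{lists}]\le6vs.\tag{4}$$

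**Lemma 1:** Let $\kappa\ge0$ and $g=U/(K+\kappa)$, with $g=0$ when $U=0$. Let $\Phi$ be a bounded nondecreasing adapted process that is Lipschitz between picks, with $\Phi_0=0$. Let $\beta_t$ be its expected rate of increase, including jumps. Then
$$\mathbb E[\Phi_Tg_T]\le2\,\mathbb E\sum_{\text{hit times }\tau>0}\frac{\beta_{\tau-}}{K_{\tau-}+\kappa}.$$

*Proof:* A miss does not increase $g$, and a hit with $K=1$ makes it zero. If $K\ge2$, a hit in class $j$ leaves $g$ at most $(U-U_j)/(K-1+\kappa)$. Thus no pick more than doubles $g$.

At most $K$ classes are active, so $\sum_jU_j^2\ge U^2/K$. Hence
$$\sum_jU_j\frac{U-U_j}{K-1+\kappa}\le\frac{U^2(K-1)}{K(K-1+\kappa)}\le Ug.$$
So $g$ has nonpositive drift, and $\Phi g$ has drift at most $2\beta g$. Integrating gives $\mathbb E[\Phi_Tg_T]\le2\mathbb E\int_0^T\beta_tg_t\,dt$. This is the stated bound, because hits occur at rate $U$. □

Taking $\Phi=M$ and $\kappa=0$ gives
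$$\mathbb E[M_Tg_T]\lesssim v(1+\ln q).\tag{5}$$

### 4.2 The Mapper Phase

In this subsection $q=k$, and $Z_j$ is the part of $Z$ in cell $j$. By (3), $U_T>0$ implies $K_T=M_T\ge1$.

**Definition 2:** Fix $0<\varepsilon\le1$. A pick $y$ after the first is *bad* if it is a miss, or if $d(y,\hat C)^2>\varepsilon D(y)^2$ just before it is picked. Let $N$ count the bad picks.

Bad hits in class $j$ occur at rate at most $v_j/\varepsilon$. Together with (4), this gives
$$\mathbb EN_s\le7vs/\varepsilon.\tag{6}$$

**Lemma 2:** There is a set $S$ of at most $2N_T\mathbf 1_{\{U_T>0\}}$ picks such that
$$\sum_{x\in Z:\ \varphi(x)\notin S}d(\varphi(x),\hat C)^2\lesssim A+\varepsilon U_T.$$

*Proof:* Records in classes that are inactive at the end contribute at most $2A+2v\le4A$. If $U_T=0$, take $S=\emptyset$.

Otherwise, for each class $j$ still active, let $\delta_j$ be the distance from $c_j$ to the final centers. Let $y_j$ be the earliest pick within distance $3\delta_j$ of $c_j$. Let $S$ contain all bad picks and all $y_j$. There are at most $K_T=M_T\le N_T$ of the latter.

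For $x$ in such a class, $\|\varphi(x)-c_j\|\le\delta_j+2\|x-c_j\|$. The records with $\|x-c_j\|>\delta_j$ therefore contribute at most $9v_j$.

For any other record of the class, $y=\varphi(x)$ is within $3\delta_j$ of $c_j$. If $y\notin S$, it was picked after $y_j$, so $D(y)\le6\delta_j$ at that time. Since $y$ is not bad, $d(y,\hat C)^2\le36\varepsilon\delta_j^2$. Finally, $|Z_j|\delta_j^2\le2U_j+2v_j\le4U_j$ at time $T$. Summing over $j$ proves the lemma. □

The next lemma sharpens (6). It is the source of the factor $\sqrt{\log\log k}$.

**Lemma 3:** For $s>0$ and $\lambda\ge1$,
$$\mathbb E[N_T;\ T\le s,\ U_T>0]\lesssim vs\left(\frac1{\varepsilon\lambda}+e^\lambda\right).$$

*Proof:* Misses contribute at most $6vs$. Call an active class *cheap* if $U_j\le\lambda/s$. A class is hit at most once, so $\mathbb E\int_0^TU_j\,dt\le1$. Its expected time spent active and not cheap is thus at most $s/\lambda$. Bad hits in such classes contribute at most $vs/(\varepsilon\lambda)$.

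When a class becomes cheap, give it the next threshold from a separate list. If that threshold exceeds $\lambda$, the class is not hit by time $s$. Let $p_r$ be the position in this list of the $r$th entry exceeding $\lambda$, and put $\Xi=\sup_rp_r/r$. The ratios $p_r/r$ are averages of independent geometric variables with mean $e^\lambda$. They form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\Xi\le3e^\lambda$.

On the event in the lemma, at most $K_T=M_T$ of the entries used exceed $\lambda$, and $M_T\ge1$. The number of hits in cheap classes is then at most $p_{M_T+1}\le2\Xi M_s$. By (4), $\mathbb E[\Xi M_s]\le18e^\lambda vs$. □

**Lemma 4:** For $s>0$,
$$\mathbb E[U_TN_T;\ T\le s]\lesssim\frac{Lv}{\varepsilon}\left(1+\frac{vs}{\varepsilon}\right).$$

*Proof:* Apply Lemma 1 with $\kappa=0$ and $\Phi_t=N_{\min(t,s)}^2$. We have $U_T\le N_Tg_T$ and $\beta_t\le(2N_s+1)(A+v/\varepsilon)$. The left side is therefore at most a constant times $L\,\mathbb E[(1+N_s)(A+v/\varepsilon)]$. By (4) and (6), it suffices to show
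$$\mathbb E[A_jN_s]\lesssim v_j(1+vs/\varepsilon).\tag{7}$$

From any state, the expected number of further picks in $Z_j$ within time $s$ is at most $2+10v_js$. Indeed, by Fact 1(a) and Markov's inequality, each pick in $Z_j$ leaves its cost at most $10v_j$ with probability at least $1/2$. From then on, its rate is at most $10v_j$.

Condition on the history up to the hit of class $j$, before the location of that hit is drawn. Let $N'$ count the earlier bad picks made by time $s$. Let $A'$ be $v$ plus the values $A_{j'}$ of the earlier hits. Whatever the location, the conditional expectation of $N_s$ is at most
$$N'+1+(2+10v_js)+s(A'+5v)+sv/\varepsilon.$$
The last two terms bound the future misses in other classes and the future bad hits. The conditional mean of $A_j$ is at most $5v_j$. Since $N'\le N_s$ and $A'\le A$, taking expectations proves (7). □

**Definition 3:** The *profile* of $Z$ is $F_Z(t)=\sum_{j=1}^k\exp(-|Z_j|r_j^2t)$.

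The profile links the two phases. Where it is small, a mapper that is still running ends with a small cost. Where it is large, the reducer still has many classes to hit.

**Lemma 5:** Suppose $z$ classes are empty. For $s>0$ and $\kappa\ge0$,
$$\mathbb E[U_T;\ T>2s]\lesssim\left(v+\frac\kappa s\right)\left(1+\ln\left(1+\frac{F_Z(s/16)}{1+z+\kappa}\right)\right).$$

*Proof:* While class $j$ is active, (1) shows that every pick is at distance at least $r_j/2$ from $c_j$. Thus $|Z_j|r_j^2/4\le2U_j+2v_j\le4U_j$.

Let $\bar K$ count the classes whose initial threshold exceeds $|Z_j|r_j^2s/16$. There are at most $\bar K$ hits after time $s$, and $\mathbb E\bar K=F_Z(s/16)$. Just before the $l$th last hit, $K\ge z+l$. Hence
$$\sum_{\text{hit times }\tau>s}\frac1{K_{\tau-}+\kappa}\le1+\ln\left(1+\frac{\bar K}{1+z+\kappa}\right).$$

Let $\psi$ equal $0$ on $[0,s]$, increase linearly to $1$ on $[s,2s]$, and equal $1$ afterwards. Apply Lemma 1 to $\Phi_t=\psi(t)(M_t+\kappa)$. If $T>2s$, then $\Phi_Tg_T=U_T$. The rate $\beta_t$ vanishes before $s$ and is at most $(M_{2s}+\kappa)/s+A$ afterwards. Since $\bar K$ depends only on the thresholds, (4) and Jensen's inequality finish the proof. □

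The next lemma is the only place where the upper bound uses the randomness of the split. A superscript $(i)$ refers to mapper $i$, and $U^{(i)}$ is its final value of $U$. Every split satisfies $\sum_iv^{(i)}=h$.

**Lemma 6:** Suppose $2\le m\le L$, $t>0$ and $F_X(t)=L^4(1+ht)$. Put $s_\sigma=64\sigma mt$. For every integer $\sigma\ge0$,
$$\sum_i\mathbb E[U^{(i)};\ T^{(i)}>s_\sigma]\lesssim h(\ln L+Le^{-\sigma}).$$

*Proof:* The case $\sigma=0$ follows from Fact 1(b). Let $\sigma\ge1$ and $\kappa=ht$. Put $F_i=F_{X_i}(2\sigma mt)$, and let $z_i$ count the cells with no record of $X_i$.

Suppose cell $j$ contains $n_j$ records of $X$, and put $y=2\sigma mtr_j^2$. Its term in $F_i$ has expectation $(1-(1-e^{-y})/m)^{n_j}$. There are three cases.

- If $y\le\sigma$, then $1-e^{-y}\ge y/(2\sigma)$. The expectation is at most $\exp(-n_jr_j^2t)$.
- If $y>\sigma$ and $n_j\ge2mL$, it is at most $1/k$.
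- If $y>\sigma$ and $n_j<2mL$, it is at most $(1-1/m)^{n_j}\exp(4Le^{-\sigma})$.

Summing gives
$$\mathbb EF_i\le L^4(1+\kappa)+1+\exp(4Le^{-\sigma})\,\mathbb Ez_i.$$

Let $z'$ be $z_i$ without the contribution of cell $j$. It is independent of the $j$th term of $F_i$. It is also a sum of independent indicators, so
$$\mathbb E\frac1{1+z'}=\int_0^1\mathbb Eu^{z'}du\le\int_0^1e^{-(1-u)\mathbb Ez'}du\le\frac1{\mathbb Ez'}.$$
As $\mathbb Ez'\ge\mathbb Ez_i-1$, it follows that $\mathbb E(1+\kappa+z')^{-1}\le3/(1+\kappa+\mathbb Ez_i)$. Consequently $Q_i=F_i/(1+z_i+\kappa)$ satisfies
$$\mathbb EQ_i\le3\left(L^4+1+\exp(4Le^{-\sigma})\right).$$

Given the split, apply Lemma 5 with $s=s_\sigma/2$. Since $\sum_i(v^{(i)}+\kappa/s)\le2h$, the resulting bounds sum to at most a constant times $h(1+\ln(1+\sum_iQ_i))$. Jensen's inequality and $m\le L$ prove the lemma. □

### 4.3 The Reducer Phase

**Lemma 7:** Fix the split and the mappers' outputs. Let $S$ be a set of $\Gamma$ locations, and put $W=\sum_{x:\varphi(x)\notin S}d(\varphi(x),\hat C)^2$. For every $t>0$,
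$$\mathbb E\,SSE(Y',C)\lesssim L\left(W+\frac\Gamma t+V\min\left\{1,\frac\Gamma{F_X(t)}\right\}\right).$$

*Proof:* Write $F=F_X(t)$. If $\Gamma=0$, $V=0$ or $F<96\Gamma$, Fact 1(b) suffices. Assume none of these holds.

For $j\le k$, let $Z_j$ consist of the records of $Y'$ in cell $j$ that are not located in $S$. Each location in $S$ forms one more class and is its own reference point. Thus $q=k+\Gamma\le2k$ and $v=W\le V$. Put $t_1=\min\{t,F/(16V)\}$.

*Step 1: the profile survives the Mapper phase.* Let $a_j=|Z_j|r_j^2$ for $j\le k$. By (1), a record moved into cell $j$ from another cell adds at most $4\|\varphi(x)-c(x)\|^2$ to $a_j$. Since $e^{-a-b}\ge e^{-a}-b$ for $a,b\ge0$,
$$\sum_{j\le k}e^{-a_jt_1}\ge F-4Vt_1.\tag{8}$$

*Step 2: many pairs of classes are cheap to merge.* Give a pair $G=\{j,j'\}$ of the first $k$ classes the price
$$p_G=\min\{|Z_j|,|Z_{j'}|\}\,\|c_j-c_{j'}\|^2.$$
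Choose disjoint pairs greedily in order of increasing price.

For $u\ge0$, the chosen pairs of price at most $4u$ form a maximal matching among all pairs of price at most $4u$. Consider an index $j$ with $a_j\le u$ outside this matching. The index of the optimal center nearest to $c_j$ must be matched. Two such indices $j,j'$ cannot share that neighbor, because $r_j\ge r_{j'}$ would give $p_{\{j,j'\}}\le4a_j\le4u$.

So the number of indices with $a_j\le u$ is at most four times the size of this matching. Integrating against $t_1e^{-ut_1}du$ gives $\sum_je^{-a_jt_1}\le4\sum_Ge^{-p_Gt_1/4}$, where $G$ ranges over the chosen pairs.

Put $b_G=5\,\mathrm{OPT}_1(Z_j\cup Z_{j'})$. Using the reference point of the larger class gives $b_G\le10(p_G+v_j+v_{j'})$. With $t_0=t_1/40$, (8) yields
$$\sum_Ge^{-b_Gt_0}\ge\frac{F-4Vt_1}4-Wt_1\ge\frac F8\ge12\Gamma.$$
We can therefore form $6\Gamma$ disjoint groups of pairs, each with $\sum e^{-b_Gt_0}\ge1$.

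*Step 3: many classes remain unhit for a long time.* Fix $u>0$. At the first pick in a pair $G$, let $A_G$ be the resulting cost of the pair, and draw a fresh exponential variable $\xi_G$ of mean one. Generate the second pick in $G$ when its cost, integrated from this moment, reaches $\xi_G$. Call $G$ a *survivor* if it is never picked or if $\xi_G>A_Gu$. A survivor contains a class that is not hit by time $u$.

Condition on the past, including the earlier variables $\xi$, and on the next pick being the first in $G$. By Fact 1(a) and Jensen's inequality, $G$ survives with probability at least $e^{-b_Gu}$. Each pair is examined at most once. Deciding its survival with its own independent uniform variable shows that the survival indicators dominate independent indicators with these probabilities.

Take $u=t_0/r$ for an integer $r\ge2$. Let $\pi$ be the probability that all the independent indicators in one group are zero. Consider $r$ independent copies of these indicators. With probability at least $1-1/e$, some pair has a one in every copy. Hence $(1-\pi)^r\ge1-1/e\ge e^{-1/2}$, and so $\pi\le1/(2r)$.

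If $T\le u$ and $K_T<2\Gamma$, at least $4\Gamma$ groups have no survivor. Thus
$$\Pr[T\le t_0/r,\ K_T<2\Gamma]\le2^{6\Gamma}(2r)^{-4\Gamma}\le4r^{-4}.$$
Summing over $r$ gives
$$\mathbb E[T^{-2};\ K_T<2\Gamma]\lesssim t_0^{-2}.\tag{9}$$

*Step 4: the final cost.* Let $\Lambda=\max_j\int_0^TU_j\,dt$. The threshold construction bounds $\Lambda$ by the maximum of $q$ exponential variables, so $\mathbb E\Lambda^2\lesssim L^2$. The final value of each $U_j$ is at most $\Lambda/T$. By (3), $K_T\ge2\Gamma$ implies $K_T\le2M_T$ when $T<\infty$. With $\kappa=0$, it follows that
$$U_T\le2M_Tg_T+\frac{2\Gamma\Lambda}T\,\mathbf 1_{\{K_T<2\Gamma\}}.$$
By (4), (5), (9) and the Cauchy–Schwarz inequality, $\mathbb E[A+U_T]\lesssim L(W+\Gamma/t_0)$. Finally, $1/t_0\lesssim1/t+V/F$. □

### 4.4 The Approximation Guarantee

**Theorem 1:** For $k,m\ge2$ and $\mu=\min\{m,L\}$, MapReduce k-means++ on a random split satisfies
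$$R(k,m)\lesssim L^{3/2}\sqrt{\frac\mu{1+\ln(L/\mu)}}.$$

*Proof:* If $m>L$, this is the bound $O(L^2)$. That bound also covers the finitely many $k$ with $k\le L^4$. Otherwise, since $F_X(0)=k$, there is a $t>0$ with $F_X(t)=L^4(1+ht)$. Put
$$\lambda=1+\tfrac14\ln(L/m),\qquad \Delta=\sqrt{mL/\lambda},\qquad \sigma^*=\lceil4\lambda\rceil.$$
We have $\Delta/m=e^{2\lambda-2}/\sqrt\lambda$ and $\lambda\lesssim\ln L$. Hence
$$Le^{-\sigma^*}\le m\le\Delta\le L,\qquad m\lambda\le L,\qquad m\lambda^2e^\lambda+\lambda\ln L\lesssim\Delta.$$
By (2), it suffices to choose $S$ so that each of the three terms in Lemma 7 has expectation $O(\Delta h)$.

Call mapper $i$ *early* if $s_{\sigma-1}<T^{(i)}\le s_\sigma$ for some $1\le\sigma\le\sigma^*$, and *late* otherwise. For an early mapper, apply Lemma 2 with $\varepsilon_\sigma=\min\{1,\sigma^3\Delta/L\}$. Let $S$ be the union of the resulting sets.

*The first term.* A late mapper contributes $O(A^{(i)}+U^{(i)})$ to $W$. Lemmas 2 and 6 give
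$$\frac{\mathbb EW}h\lesssim\ln L+Le^{-\sigma^*}+\sum_{\sigma=1}^{\sigma^*}\varepsilon_\sigma\left(\ln L+Le^{1-\sigma}\right)\lesssim\Delta.$$

*The second term.* Apply Lemma 3 at each time $s_\sigma$. Since $mL/(\lambda\Delta)=\Delta$,
$$\frac{\mathbb E\Gamma}{ht}\lesssim m\sum_{\sigma=1}^{\sigma^*}\sigma\left(\frac1{\varepsilon_\sigma\lambda}+e^\lambda\right)\lesssim\frac{mL}{\lambda\Delta}+m\lambda^2e^\lambda\lesssim\Delta.$$

*The third term.* We have $V\lesssim\sum_i(A^{(i)}+U^{(i)})$. The values $A^{(i)}$, together with the values $U^{(i)}$ of late mappers, have total expectation $O(\Delta h)$. It remains to bound $\mathbb E[\Gamma\sum_{i\text{ early}}U^{(i)}]/F_X(t)$.

Put $s=s_{\sigma^*}\lesssim Lt$. Let $N^{(i)}$ count the picks of mapper $i$ by time $s$ that are bad for $\varepsilon_1\ge1/L$. Then $\Gamma\le2\sum_iN^{(i)}$. Condition on the split. Use Lemma 4 for products from the same mapper. For different mappers, use independence, (6) and Fact 1(b). This gives
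$$\mathbb E\Big[\Gamma\sum_{i\text{ early}}U^{(i)}\Big]\lesssim\frac{Lh}{\varepsilon_1}\left(1+\frac{hs}{\varepsilon_1}\right)\lesssim L^4h(1+ht)=hF_X(t).$$

All three terms are $O(\Delta h)$, so $R(k,m)\lesssim L\Delta$. □

## 5 A Matching Lower Bound

In this section $k$ is sufficiently large and $m\ge2$ is arbitrary. Every $o(1)$ is uniform in $m$. Put
$$w=\tfrac14\ln k,\qquad \nu=\min\{m,w/12\}\ge2.$$
Let $n\ge1$ be the largest integer with $n^2(12+\ln n)\le w/\nu$, and set
$$a=12+\ln n,\qquad \rho^2=\frac6{na}\le\frac12,\qquad B=100(mk)^2.$$

**Definition 4:** Take mutually orthonormal vectors $e_j$, $u_l$ and $f_{l,b}$. The *base instance* consists of:

- $k-n$ *heavy points* $e_j$, each of weight $w$;
- $n$ *clouds*, where cloud $l$ has the $B$ points $\sqrt{1-\rho^2}\,u_l+\rho f_{l,b}$, each of weight $a/B$.

Two points in one cloud have squared distance $2\rho^2$. All other squared distances are $2$. The centers $e_j$ and $\sqrt{1-\rho^2}\,u_l$ have cost $na\rho^2=6$.

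For any weights on these points, k-means++ returns the first $k$ picks of the following process. An unpicked point has rate equal to its weight, multiplied by $\rho^2$ if it lies in a cloud that already has a pick. We let this process continue beyond $k$ picks. Different heavy points and clouds then evolve independently.

Let $I(t)$ count the heavy points unpicked at time $t$, and let $J(t)$ count the cloud picks by time $t$.

**Lemma 8:** Take any nonnegative weights with total $(k-n)w+na$, at least $k$ of them positive. For every $t$, k-means++ omits at least $\min\{I(t),J(t)-n\}$ heavy points. Moreover, $I(2)\ge\sqrt k/4$ with probability $1-o(1)$, uniformly over the weights.

*Proof:* If the $k$th pick occurs by time $t$, then at least $I(t)$ heavy points are omitted. Otherwise, the output includes $J(t)$ cloud points. It then contains at most $k-J(t)$ of the $k-n$ heavy points.

By Jensen's inequality,
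$$\mathbb EI(2)\ge(k-n)\exp\left(-2w-\frac{2na}{k-n}\right)=(1-o(1))\sqrt k.$$
Since $I(2)$ is a sum of independent indicators, Chebyshev's inequality proves the last claim. □

**Lemma 9:** Call a run *skewed* if it picks a point in every cloud and omits a heavy point. A run on the base instance is skewed with probability at least $0.99$.

*Proof:* Every cloud has a pick by time $1$, except with probability at most $ne^{-a}=e^{-12}$.

The expected number of repeated picks in clouds by time $1$ is at most $6$. Having $k$ picks by then requires $J(1)-n\ge I(1)$. By Lemma 8 and Markov's inequality, this has probability $o(1)$.

When every cloud has exactly one pick, another cloud pick arrives at rate $6(1-1/B)\ge5$. So, given that all clouds have picks by time $1$, we have $J(2)\ge n+1$ except with probability $e^{-5}$. Lemma 8 then gives an omitted heavy point, except with probability $o(1)$. The total failure probability is at most $e^{-12}+e^{-5}+o(1)<0.01$. □

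**Theorem 2:** For $k,m\ge2$ and $\mu=\min\{m,L\}$, MapReduce k-means++ on a random split, in unrestricted dimension, satisfies
$$R(k,m)\gtrsim L^{3/2}\sqrt{\frac\mu{1+\ln(L/\mu)}}.$$

*Proof:* Since $R(k,m)\ge1$, we may assume that $k$ is large.

*The data set.* Let $0<\eta<1$. Replace each heavy point $e_j$ by the $n$ sites $e_j+\eta u_l$, each of weight $w/n$. The cloud points are sites with their original weights. Put $\lceil\omega/\eta\rceil$ records at each site of weight $\omega$. Then $\limsup_{\eta\to0}\eta h\le6$.

Suppose a mapper picks a point in every cloud, but no site of $e_j$. The squared distance from $e_j+\eta u_l$ to a point of cloud $l$ is
$$2+\eta^2-2\eta\sqrt{1-\rho^2}<2.$$
Its squared distance to every other center of this mapper is at least $2$. All of the mapper's records at this site are therefore assigned to cloud $l$.

*The limit.* Fix $k$ and $m$, and let $\eta\to0$. Each mapper's record counts, multiplied by $m\eta$, converge in probability to the site weights. Selection probabilities are continuous in the weights and positions whenever at least $k$ distinct positions have positive weight, since no denominator then vanishes.

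Multiply the output counts by $\eta$, and pass to a subsequence along which the joint law of the outputs converges. The limit has three properties.

1. The mappers' centers are independent runs on the base instance.
2. Every center has positive weight, and the total weight is $(k-n)w+na$.
3. In each cloud, the centers of a skewed mapper have total weight at least $w/(nm)$.

By the first two properties, the same continuity applies to the reducer. It therefore suffices to bound its expected cost in this limit.

*The reducer.* By symmetry, the probability that some two mappers pick a common cloud point is at most $(mk)^2/B=0.01$. Condition on outputs for which this does not happen, with $m'$ skewed mappers.

Each skewed mapper has one set of centers in each cloud, and these $m'n$ sets are disjoint. Until it receives a pick, each set has rate at least
$$\frac{\rho^2w}{nm}=\frac{6w}{n^2am}\ge\frac{6\nu}m.$$
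Since $1-e^{-12\nu/m}\ge0.99\nu/m$, the reducer's count $J(2)$ dominates a binomial variable $J'$ with parameters $m'n$ and $0.99\nu/m$. Put $J'=0$ when two mappers share a cloud point. Averaging over the outputs and using Lemma 9 gives
$$\mathbb EJ'\ge0.98\cdot0.99\,\nu n\ge0.97\nu n,\qquad \mathbb EJ'^2\le\nu n+(\nu n)^2=O(w^2).$$

Given the outputs, $I$ and $J$ are independent. By Lemma 8, the expected number of heavy points omitted by the reducer is at least
$$(1-o(1))\,\mathbb E\min\{\sqrt k/4,(J'-n)^+\}\ge(1-o(1))\left(\mathbb EJ'-n-\frac{4\,\mathbb EJ'^2}{\sqrt k}\right)\ge0.4\nu n.$$
The last step uses $\nu\ge2$. Each omitted heavy point costs $2w$ in the original data, so $R(k,m)\ge0.8\,w\nu n/6$.

The maximality of $n$ gives $4n^2(12+\ln(w/\nu))>w/\nu$. Since $w=\Theta(L)$ and $\nu=\Theta(\mu)$, the theorem follows. □

**Corollary 1:** On random splits, as $k\to\infty$:

(a) For every fixed $m\ge2$, $R(k,m)=\Theta(\log^{3/2}k/\sqrt{\log\log k})$.

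(b) For $m=m(k)\ge2$, $R(k,m)=o(\log^2k)$ if and only if $m=o(\log k)$.

*Proof:* Combine Theorems 1 and 2. □

## 6 Conclusions

This paper determines, up to an absolute constant, the worst-case expected ratio of MapReduce k-means++ on randomly split data. The $O(\alpha^2)$ guarantee of [1] improves to order $\alpha^{3/2}/\sqrt{\log\alpha}$ for any fixed number $m\ge2$ of mappers, and it can be improved no further. The ratio reaches order $\alpha^2$ once there are logarithmically many mappers.

The upper bound also holds after Lloyd iterations, which never increase the cost. The lower bound concerns the initialization alone, and it uses large $k$ and high dimension.
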